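# Sharp Error Bounds for Structured Nonparametric Variational Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured nonparametric variational inference (SN-VI) fits mixtures of tensor product B-splines to groups of dependent latent variables by maximizing an importance-weighted objective. Its existing error bound concerns only the training inputs, and the estimation term grows with the number of knots $H$. We determine the exact order of the error at new inputs. For positive posteriors with smoothness $s$ in the latent variables and $\beta$ in a $D$-dimensional input, the Kullback–Leibler error after training on $n$ inputs is of order $H^{-2s}+n^{-2\beta/D}$, uniformly in the number of importance samples. For posteriors that may vanish, the maximizer of the evidence lower bound attains $H^{-\min(s,3)}+n^{-2\beta/D}$. Each term has a matching lower bound. For light-tailed posteriors on the whole space, with learned location and scale, the first rate holds up to logarithmic factors.

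## 1. Introduction

Variational inference (VI) replaces an intractable posterior by the best member of a tractable family. In its amortized form, an encoder is trained on inputs $x_1,\dots,x_n$ and then returns a posterior approximation for any input. Its accuracy therefore depends on the family, on the training objective, and on how well the encoder generalizes.

Shao, Yu and Feng (2024) proposed mixtures of B-splines as a mean-field family. Shao, Gu and Yu (2026), hereafter SGY, extended it to $M$ groups of dependent latent variables and named the method SN-VI. For groups of size $d_m$ and smoothness $s_m$, their main result (Theorem 4.3 there) bounds the average Kullback–Leibler (KL) error on the training inputs by
$$
C\sum_{m=1}^M\big(H^{-2s_m}+\epsilon^2+H^{2d_m}\Delta^2\big). \tag{1}
$$
Here $H$ is the number of interior knots, $\epsilon$ bounds the posterior mass outside the box that supports the spline, and $\Delta$ is a nonparametric regression error. The constant in their proof contains the reciprocal of the smallest value of the posterior on the box. The proof also uses optimality for the evidence lower bound (ELBO), whereas the method maximizes the importance-weighted autoencoder (IWAE) objective.

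Several lines of work bear on these points. Strictly positive densities are approximated at full order by B-spline mixtures (Shen and Ghosal, 2015), while nonnegative coefficients can limit the uniform approximation of functions with zeros to order $H^{-2}$ (de Boor and Daniel, 1974). With $T$ importance samples, the IWAE gap of a fixed proposal is asymptotically a chi-square divergence divided by $2T$ (Maddison et al., 2017; Domke and Sheldon, 2018). Shu et al. (2018) and Zhang, Hayes and Barber (2022) study the overfitting of encoders. Krieg and Sonnleitner (2024) show that random points are optimal for the $L_2$ recovery of Hölder functions from noiseless values.

In this paper, we replace (1) by bounds of optimal order that hold at new inputs. Our contributions are as follows.

(i) For positive posteriors, we bound the error of the IWAE maximizer by $C\sum_m(H^{-2s_m}+\epsilon+n^{-2\beta/D})$, with $C$ independent of $T$ (Theorem 4.4). The estimation term is free of $H$ and is smaller than the regression rate $n^{-2\beta/(2\beta+D)}$. It is optimal (Theorem 4.5).

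(ii) We remove the lower bound on the posterior. The exact approximation order is then $H^{-\min(s_m,3)}$ in every dimension (Theorem 4.2), and the ELBO maximizer attains it with the same estimation term.

(iii) For light-tailed posteriors with unbounded support, and with learned location and scale, we remove the truncation term at the cost of logarithmic factors (Theorem 4.7).

Section 2 fixes notation, and Section 3 defines the estimator. Section 4 states the results, and Section 5 discusses their scope. The proofs are in the Supplement.

## 2. Background

### 2.1. Variational Inference

Let $p(z|x)$ be the posterior of $z\in\mathbb R^J$ in a given model. The IWAE objective (Burda, Grosse and Salakhutdinov, 2016) is
$$
\mathcal L_T(q;x)=\mathbb E\log\frac1T\sum_{t=1}^T\frac{p(x,z^{(t)})}{q(z^{(t)})},\qquad z^{(1)},\dots,z^{(T)}\overset{\rm iid}{\sim}q .
$$
It equals $\log p(x)-G_T\{q,p(\cdot|x)\}$, where the *gap* between two densities is
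$$
G_T(q,p)=-\mathbb E\log \bar W,\qquad \bar W=\frac1T\sum_{t=1}^T\frac{p(z^{(t)})}{q(z^{(t)})}.
$$
The case $T=1$ is the ELBO. Jensen's inequality gives $0\le G_T\le G_1=\mathrm{KL}(q\|p)$.

Write $\mathrm{He}^2(q,p)=\int(\sqrt q-\sqrt p)^2$, so that $\mathrm{He}^2\le \mathrm{KL}\le\int(q-p)^2/p$. If $q\ll p$, then $\mathrm{KL}(q\|p)=\int p\,\varphi(q/p)$, where
$$
\varphi(r)=r\log r-r+1\le C(1+\log_+r)(\sqrt r-1)^2. \tag{2}
$$

### 2.2. Dependence among Latent Variables

The latent coordinates are partitioned into known groups $\mathcal G_1,\dots,\mathcal G_M$ of sizes $d_m$. We write $z_m$ for the subvector in group $m$. Groups are independent under the posterior, and dependence within a group is unrestricted.

### 2.3. Spline Approximation

For $\alpha>0$ and $\nu=\lceil\alpha\rceil-1$, the Hölder norm $\|f\|_\alpha$ is the largest of the supremum norms of the derivatives of order at most $\nu$ and the $(\alpha-\nu)$-Hölder constants of those of order $\nu$.

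Take knots $0=\upsilon_0<\dots<\upsilon_{H+1}=1$. For degree $\varrho$, repeat each end knot $\varrho+1$ times, and let $B_1,\dots,B_K$, $K=H+\varrho+1$, be the resulting B-splines. Their tensor products $B_\kappa$, $\kappa=(k_1,\dots,k_d)$, are nonnegative and sum to one on $[0,1]^d$. At most $(\varrho+1)^d$ of them are nonzero at any point. Put $a_\kappa=\int B_\kappa$ and $b_\kappa=B_\kappa/a_\kappa$.

## 3. Nonparametric Posterior Estimation with Multivariate Splines

SN-VI sets $z_m=\mu_m(x)+\sigma_m(x)u_m$ coordinatewise. The vectors $u_m\in[0,1]^{d_m}$ are independent, with densities
$$
q_m(u|x)=\sum_\kappa\gamma_{m\kappa}(x)b_\kappa(u),\qquad \gamma_{m\kappa}\ge0,\quad\sum_\kappa\gamma_{m\kappa}=1,
$$
of degree $\varrho_m$. For one group and one input, $\mathcal Q_H$ denotes the resulting family of densities of $z$, with arbitrary location, scale and weights.

### 3.1. Model Estimation

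We let a softmax layer produce the weights:
$$
\gamma_{m\kappa}(x)\propto a_\kappa w_{m\kappa}\exp\{f_{m\kappa}(x)\},\qquad f_{m\kappa}\in\mathcal F .
$$
The class $\mathcal F$ of *logits* consists of functions bounded in absolute value by $\Lambda\ge1$. The *offsets* $w_{m\kappa}$ do not depend on $x$. They are either *unit* (all equal to one) or *free* (optimized over nonnegative values, not all zero in any group).

The estimator $\hat q$ is any maximizer of $\sum_{i=1}^n\mathcal L_T\{q(\cdot|x_i);x_i\}$ over this class. Its errors on the training inputs and at a new input with law $P_X$ are
$$
R_n=\frac1n\sum_{i=1}^n\mathrm{KL}\{\hat q(\cdot|x_i)\|p(\cdot|x_i)\},\qquad
R=\int\mathrm{KL}\{\hat q(\cdot|x)\|p(\cdot|x)\}\,dP_X(x).
$$
The functions $\mu_m,\sigma_m$ are given in Section 4.1 and learned in Section 4.2.

## 4. Properties of SN-VI

### 4.1. Error Bounds

We use the following assumptions, with a constant $L\ge1$.

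- **(A1)** The posterior factorizes over the groups. The box $\mu_m(x)+\sigma_m(x)[0,1]^{d_m}$ has posterior mass $1-\epsilon_m(x)$, where $\epsilon_m(x)\le\epsilon\le1/2$. We write $p_m(u|x)$ for the posterior density of $u_m$ conditioned on this box.
- **(A2)** We have $p_m(u|x)=\pi_m(u)\exp\{\ell_m(x,u)\}$ with $\pi_m\ge0$, $\|\pi_m\|_{s_m}\le L$ and $\|\ell_m(x,\cdot)\|_{s_m}\le L$ for all $x$, where $2\le s_m\le\varrho_m+1$.
- **(A3)** All knot spacings lie in $[1/(LH),L/H]$.
- **(A4)** The inputs are independent with law $P_X$, which has a density between $1/L$ and $L$ on $[0,1]^D$. For some $\beta>0$, we have $\|\ell_m(\cdot,u)\|_\beta\le L$ for all $u$, and $\|f\|_\beta\le\Lambda$ for all $f\in\mathcal F$.

We call group $m$ *positive* if $\pi_m\equiv1$, and we put
$$
\rho_m=\begin{cases}H^{-2s_m}&\text{if group $m$ is positive},\\ H^{-\min(s_m,3)}&\text{otherwise.}\end{cases}
$$
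The constants $c,C,H_0$ may depend on $L,\Lambda,\beta,D$ and on the $s_m,\varrho_m,d_m$. They never depend on $n,H,T,\epsilon$, and they depend on $M$ only where stated.

**Remark.** A smooth posterior that is bounded below on the box, as needed in the proof of (1), is positive with $\ell_m=\log p_m$. In general, (A2) permits arbitrary zeros that do not move with $x$, as for a smooth prior times a positive likelihood on a fixed box. For a single input it is just the Hölder condition. Assumption (A4) is needed only for new inputs.

We first construct the target weights.

**Lemma 4.1.** *Assume (A1)–(A3) and $H\ge H_0$. For each $m$ there are offsets $w^*_{m\kappa}\ge0$ and logits $|f^*_{m\kappa}|\le\Lambda_0$ such that, for all $x$, the function $g_x=\sum_\kappa w^*_{m\kappa}e^{f^*_{m\kappa}(x)}B_\kappa$ satisfies*
$$
g_x\le Cp_m(\cdot|x),\qquad\int\frac{\{g_x-p_m(\cdot|x)\}^2}{p_m(\cdot|x)}\le C\rho_m .
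$$
*For a positive group the offsets are unit. Under (A4), $\|f^*_{m\kappa}\|_\beta\le\Lambda_0$. The constant $\Lambda_0$ does not depend on $\Lambda$ or $\mathcal F$.*

The next theorem shows that both values of $\rho_m$ are exact. Let $\mathcal P$ be the set of densities on $[0,1]^d$ with $\|p\|_s\le L$, and let $\mathcal P^+$ consist of those with $p\ge1/L$.

**Theorem 4.2.** *Assume (A3) and $2\le s\le\varrho+1$. For sufficiently large $L$ and all $H\ge H_0$,*
$$
\sup_{p\in\mathcal P}\inf_{q\in\mathcal Q_H}\mathrm{KL}(q\|p)\asymp H^{-\min(s,3)},\qquad
\sup_{p\in\mathcal P^+}\inf_{q\in\mathcal Q_H}\mathrm{KL}(q\|p)\asymp H^{-2s}.
$$
*For every degree $\varrho\ge3$, the single density $12(z_1-1/2)^2$ has approximation error of exact order $H^{-3}$. All these statements also hold for $\mathrm{He}^2$.*

**Remark.** For cubic splines, the first term of (1) is $H^{-8}$. Theorem 4.2 shows that this term is not valid without a lower bound on the posterior, even for a polynomial density. A higher degree does not improve the order $H^{-3}$.

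To pass from approximation to the IWAE maximizer, we bound the gap from both sides with the same factor $1/T$.

**Lemma 4.3.** *Let $q=\prod_mq_m$ and $p=\prod_mp_m$ be product densities. For every $T\ge1$,*
$$
G_T(q,p)\ge\frac1{4T}\sum_m\mathrm{He}^2(q_m,p_m).
$$
*If $A^{-1}p_m\le q_m\le Ap_m$ for all $m$, then also $G_T(q,p)\le C_{A,M}T^{-1}\sum_m\int(q_m-p_m)^2/p_m$.*

As in SGY, the encoder class enters through an $L_2$ error for the target parameters:
$$
\Delta^2=\max_{m,\kappa}\ \inf_{f\in\mathcal F}\ \frac1n\sum_{i=1}^n\{f(x_i)-f^*_{m\kappa}(x_i)\}^2 .
$$
The following is our main result.

**Theorem 4.4.** *Assume (A1)–(A3) and $H\ge H_0$. Consider either of two settings:*

- *(I) $T=1$ and the offsets are free;*
- *(II) $T\ge1$ is arbitrary, all groups are positive, and the offsets are unit. Here $C$ may depend on $M$.*

*Then, for every sample,*
$$
R_n\le C\sum_{m=1}^M(\rho_m+\epsilon+\Delta^2). \tag{3}
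$$
*Under (A4) there are events $\Omega_n$, with $\Pr(\Omega_n)\to1$, on which, for all $H\ge H_0$ and all admissible $T$,*
$$
R\le C\sum_{m=1}^M\big(\rho_m+\epsilon+\Delta^2+n^{-2\beta/D}\big). \tag{4}
$$
*If in addition $\mathcal F=\{f:\|f\|_\beta\le\Lambda\}$ with $\Lambda\ge\Lambda_0$, then $\Delta=0$.*

*For $T\ge2$ with free offsets and arbitrary groups, (3) and (4) hold with $\mathrm{He}^2$ in place of KL and $T(\rho_m+\Delta^2)$ in place of $\rho_m+\Delta^2$.*

**Remark (comparison with (1)).** Our $\Delta$ measures logits rather than weights, so the absence of $H^{2d_m}$ from (3) is largely a matter of scale. The larger gain is that training involves no regression noise, even for the error at new inputs. Any class satisfying (A4) that approximates the target logits within $O(n^{-\beta/D})$ yields the rate $n^{-2\beta/D}$, and increasing $H$ carries no statistical cost.

For example, take one positive group with $\epsilon=0$, $s=\beta=4$ and $d=D=2$. Inserting the regression rate $\Delta^2=n^{-2\beta/(2\beta+D)}$ in (1) and optimizing $H$ gives $n^{-8/15}$. Bound (4) gives $n^{-4}$ for every $H\ge n^{1/2}$.

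**Remark (truncation).** Our term $\epsilon$ is larger than the term $\epsilon^2$ in (1), but it is the correct one. Every density supported on the given boxes has KL error at least $-\sum_m\log\{1-\epsilon_m(x)\}\ge\sum_m\epsilon_m(x)$.

The term $\rho_m$ is optimal by Theorem 4.2. The last term of (4) is optimal among all methods that, like IWAE training, consult the likelihood only at the training inputs.

**Theorem 4.5.** *Consider any method that constructs $\hat q$ from the prior, the inputs $x_i$ and the functions $z\mapsto p(x_i|z)$. For every $n$ there is a model with one positive group, $\epsilon=0$ and uniform $P_X$, satisfying the conditions on $\ell_m$ in (A2) and (A4), for which $\Pr(R\ge cn^{-2\beta/D})\ge1/2$.*

The change of loss in the last part of Theorem 4.4 is also necessary.

**Proposition 4.6.** *Let $T\ge2$, $J=1$, $\mu=0$ and $\sigma=1$. Let $p(z)\propto\exp(-1/|z-z_0|)$ on $[0,1]$, where $z_0\in(0,1)$ is not a knot. The IWAE objective has a maximizer over the weights, and every maximizer has $\mathrm{KL}(\hat q\|p)=\infty$.*

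### 4.2. Unbounded Support

On an unbounded latent space, a small $\epsilon$ requires a large box, and the constants in (1) and (4) then deteriorate. To avoid this we control relative errors, assuming local smoothness of the log density in the spirit of Kruijer, Rousseau and van der Vaart (2010).

- **(A5)** The inputs are distributed as in (A4), and $p(z|x)=\prod_m\exp\{\ell_m(x,z_m)\}$ on $\mathbb R^J$. There are $a,\beta\ge1$ and $2\le s_m\le\varrho_m+1$ such that the following holds for all $r\ge1$ and all $x$. The norm $\|\ell_m\|_\beta$ on $[0,1]^D\times[-r,r]^{d_m}$ and the norm $\|\ell_m(x,\cdot)\|_{s_m}$ on $[-r,r]^{d_m}$ are at most $Lr^a$, and $\Pr(\|z_m\|_\infty>r\mid x)\le L\exp(-r^{1/a})$.

This covers the Gaussian, curved and Gaussian mixture posteriors in Cases 1, 3 and 4 of SGY, with inputs restricted to a cube.

Put $N=2+\log(HT)$ and $\Lambda=N^A$. Use unit offsets, and maximize the IWAE objective over all logits, locations and scales whose coordinates have $\|\cdot\|_\beta\le\Lambda$, subject to all scales being at least $1/\Lambda$.

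**Theorem 4.7.** *Assume (A3) and (A5), and fix a sufficiently large $A$. There is a constant $C$, depending only on $A$, $M$ and the parameters in the assumptions, such that for all $H,T\ge1$,*
$$
R_n\le N^C\sum_{m=1}^MH^{-2s_m},\qquad\text{and}\qquad R\le N^C\sum_{m=1}^M\big(H^{-2s_m}+n^{-2\beta/D}\big)\quad\text{on }\Omega_n .
$$

## 5. Discussion

With a smooth encoder, the number of knots in SN-VI is limited by computation and involves no bias–variance tradeoff. The approximation order depends on the zeros of the posterior, and one interior zero can reduce it to $H^{-3}$.

Like those of SGY, our results concern global maximizers of the exact objective, for a given model and group structure. They do not account for stochastic optimization or for the relaxation used to sample from the mixture. The bounds at new inputs require a smoothness constraint on the encoder, and they do not cover zeros that move with the input. We have not optimized the logarithmic factors in Theorem 4.7 or the factor $T$ in the last part of Theorem 4.4.

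---

# Supplement

## A. Additional Lemmas and Proofs

Throughout, $h=1/H$ and $0/0=0$. We drop the index $m$ when treating one group, and we write $p_x=p_m(\cdot|x)$.

### A.1. Proof of Lemma 4.1

We use a standard quasi-interpolant (Lyche and Schumaker, 1975). Let $(t_k)$ be the knot sequence with repetitions, let $I_k=[t_k,t_{k+\varrho+1}]$ be the support of $B_k$, and put $\xi_k=(t_{k+1}+\dots+t_{k+\varrho})/\varrho$. Then $\xi_1=0$ and $\xi_K=1$. For $1<k<K$, the point $\xi_k$ is at distance at least $ch$ from both ends of $I_k$. Each $B_k$ is $C/h$-Lipschitz on $[0,1]$ and vanishes at every endpoint of $I_k$ other than $\xi_k$.

Choose a knot interval in $I_k$, and interpolate $f$ at $\varrho+1$ equally spaced points of it, including its ends. Let $\lambda_kf$ be the coefficient of $B_k$ in the interpolating polynomial. This coefficient is the polar form of the polynomial at $(t_{k+1},\dots,t_{k+\varrho})$. Hence, by (A3), $\lambda_k$ is a combination of point evaluations with bounded coefficients. Moreover, $\lambda_kf=f(\xi_k)$ if $f$ is affine or if $k\in\{1,K\}$.

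Set $F_k=\{\xi_k\}$ for $k\in\{1,K\}$ and $F_k=I_k$ otherwise. Define $I_\kappa,F_\kappa,\xi_\kappa,\lambda_\kappa$ by taking products. Then $\lambda_\kappa$ evaluates only at points of $F_\kappa$, so $|\lambda_\kappa f|\le C\sup_{F_\kappa}|f|$. The operator $\Pi f=\sum_\kappa(\lambda_\kappa f)B_\kappa$ reproduces polynomials of degree $\varrho$. Taylor's theorem therefore gives
$$
|\Pi f(u)-f(u)|\le Ch^s\|f\|_{s,U}, \tag{A.1}
$$
where the norm is taken on a box $U\ni u$ of diameter at most $Ch$.

Put $\bar s=\min(s,3)$. We will discard the coefficients at which $\pi$ is below a multiple of
$$
\tau(u)=h^{\bar s}+h^2\|\nabla^2\pi(u)\|\quad(s>2),\qquad\tau(u)=h^2\quad(s=2).
$$
The next lemma bounds the resulting cost. Its covering by intervals adapted to the second derivative is in the spirit of Fefferman and Phong (1978).

**Lemma A.1.** $\displaystyle\int_{[0,1]^d}\min(\pi,\tau^2/\pi)\le Ch^{\bar s}$.

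*Proof.* Since $\min(\pi,h^{2\bar s}/\pi)\le h^{\bar s}$, only the Hessian term for $s>2$ needs attention. We have $\|\nabla^2\pi\|\le C\max_v|\partial_v^2\pi|$, where $v$ ranges over the directions $e_i$ and $(e_i+e_j)/\sqrt2$, $i\ne j$. Integrate along lines in each of these directions. It then suffices to prove
$$
\int_I\min\{f,h^4(f'')^2/f\}\le Ch^{2+\alpha},\qquad\alpha=\bar s-2\in(0,1].
$$
Here $f\ge0$ on an interval $I$ of length at most $\sqrt d$, and both $|f''|$ and the $\alpha$-Hölder constant of $f''$ are at most a constant $L'$.

The integrand is at most $h^2|f''|$, so the set $\{|f''|\le h^\alpha\}$ contributes at most $Ch^{2+\alpha}$. For any other point $y$, put
$$
\eta=|f''(y)|,\qquad r_y=(\eta/2L')^{1/\alpha}\in[ch,1],\qquad I_y=I\cap(y-r_y,y+r_y).
$$
On $I_y$ we have $\eta/2\le|f''|\le3\eta/2$.

For $\zeta>0$, the set $\{z\in I_y:f(z)\le\zeta\}$ has measure at most $C\sqrt{\zeta/\eta}$. Indeed, if its measure is $l>0$, it contains three points with gaps at least $l/3$. The second divided difference of $f$ at these points has modulus at most $C\zeta/l^2$ and at least $\eta/4$.

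Split $I_y$ into $\{f\le h^2\eta\}$ and the sets $\{2^jh^2\eta<f\le2^{j+1}h^2\eta\}$, $j\ge0$. This gives
$$
\int_{I_y}\min\{f,h^4(f'')^2/f\}\le Ch^3\eta\Big(1+\sum_{j\ge0}2^{-j/2}\Big)\le Ch^3r_y^{\alpha}\le Ch^{2+\alpha}r_y .
$$
The last step uses $\alpha\le1$ and $r_y\ge ch$. By Vitali's covering lemma, $\{|f''|>h^\alpha\}$ is covered by a subfamily of the $I_y$ for which the intervals $(y-r_y/5,y+r_y/5)$ are disjoint. For this subfamily $\sum r_y\le C$, and the claim follows. ∎

*Proof of Lemma 4.1.* Put $\tau_\kappa=\tau(\xi_\kappa)$. The function $\tau\ge h^{\bar s}$ varies by at most $Ch^{\bar s}$ on $I_\kappa$. Thus $\tau\asymp\tau_\kappa$ there, and $\nabla\pi$ is $C\tau_\kappa/h^2$-Lipschitz there. Subtracting the affine Taylor polynomial gives
$$
|\lambda_\kappa\pi-\pi(\xi_\kappa)|\le C_1\tau_\kappa. \tag{A.2}
$$
Enlarge $C_1$ if necessary, with $C_1\ge1$. The error bound for linear interpolation and $\pi\ge0$ give, for $y,y'\in I_\kappa$ and $\theta\in[0,1]$,
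$$
\pi\{\theta y+(1-\theta)y'\}\ge\theta\{\pi(y)-C_1\tau_\kappa\}. \tag{A.3}
$$
For $y\in F_\kappa$, the point $y'=\xi_\kappa-c(y-\xi_\kappa)$ lies in $F_\kappa$ if $c$ is small. Taking $\theta=c/(1+c)$ in (A.3) yields
$$
\sup_{F_\kappa}\pi\le C\{\pi(\xi_\kappa)+\tau_\kappa\}. \tag{A.4}
$$

*The coefficients.* Let $S=\{\kappa:\pi(\xi_\kappa)\ge2C_1\tau_\kappa\}$. For $\kappa\in S$ and $H\ge H_0$, (A.2), (A.4) and the Lipschitz continuity of $\ell(x,\cdot)$ imply
$$
\lambda_\kappa p_x=e^{\ell(x,\xi_\kappa)}\lambda_\kappa\pi+O\{h\pi(\xi_\kappa)\}\asymp\pi(\xi_\kappa).
$$
For these $\kappa$, set $w^*_\kappa=\pi(\xi_\kappa)$ and $f^*_\kappa(x)=\log\{\lambda_\kappa p_x/\pi(\xi_\kappa)\}$. For $\kappa\notin S$, set $w^*_\kappa=0$ and $f^*_\kappa=0$. The logits are bounded. By (A.4), for $\kappa\in S$ the function $e^{f^*_\kappa}$ is a combination of boundedly many functions $e^{\ell(\cdot,y)}$ with bounded coefficients. It is also bounded away from zero, so $\|f^*_\kappa\|_\beta\le\Lambda_0$ under (A4).

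*Domination.* Let $\kappa\in S$ and $u\in I_\kappa\setminus\{\xi_\kappa\}$. Let $y'$ be the last point of $I_\kappa$ on the ray from $\xi_\kappa$ through $u$, and write $u=\theta\xi_\kappa+(1-\theta)y'$. Some coordinate $y'_j$ is an endpoint of $I_{k_j}$ other than $\xi_{k_j}$, so $B_\kappa(y')=0$. Therefore $B_\kappa(u)\le C|u-y'|/h\le C\theta$. Now (A.3) gives
$$
\pi(\xi_\kappa)B_\kappa(u)\le C\pi(u),
$$
which is trivial at $u=\xi_\kappa$. Summing over the boundedly many B-splines that are nonzero at $u$ proves $g_x\le Cp_x$.

*The error.* For $\kappa\notin S$, (A.4) gives $|\lambda_\kappa p_x|\le C\tau_\kappa$. Since $g_x=\Pi p_x-\sum_{\kappa\notin S}(\lambda_\kappa p_x)B_\kappa$, (A.1) yields $|g_x-p_x|\le C\tau$. Together with domination, this gives $|g_x-p_x|\le C\min(\pi,\tau)$. Lemma A.1 now shows that $\int(g_x-p_x)^2/p_x\le Ch^{\bar s}$.

If $\pi\equiv1$, then $S$ contains every index for $H\ge H_0$. In that case the offsets are unit, $g_x=\Pi p_x$, and (A.1) gives the bound $Ch^{2s}$. ∎

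### A.2. Proof of Theorem 4.2

*Upper bounds.* Let $p$ be a density, let $g\ge0$ with $Z=\int g>0$, and put $\chi^2=\int(g-p)^2/p$. Then $|Z-1|\le\chi$. Since $2Z-1\le Z^2$,
$$
\int\frac{(g/Z-p)^2}{p}=\frac{\chi^2+2Z-1}{Z^2}-1\le\frac{\chi^2}{Z^2}. \tag{A.5}
$$
Apply this to Lemma 4.1, with $(\pi,\ell)=(p,0)$ for $\mathcal P$ and $(\pi,\ell)=(1,\log p)$ for $\mathcal P^+$.

*Reductions for the lower bounds.* Our targets are uniformly bounded and depend only on $z_1$. Marginalization decreases $\mathrm{He}$ and preserves the spline family, so we may take $d=1$. If the scale $\sigma$ is below a small constant $\sigma_0$, the support of $q$ has $p$-mass at most $1/2$, and $\mathrm{He}^2\ge1/2$. We therefore assume $\sigma\ge\sigma_0$.

For any set $U$, Cauchy–Schwarz gives $\int_U|q-p|\le\mathrm{He}\cdot\{2(\int_Up)^{1/2}+\mathrm{He}\}$. Consequently,
$$
\int_U|q-p|\ge\eta\quad\Longrightarrow\quad\mathrm{He}^2(q,p)\ge c\min\Big(\eta,\ \eta^2\Big/\int_Up\Big). \tag{A.6}
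$$

*Oscillating targets.* Let $p\propto p_0+h^s\sin^2(z/h)$. Take either $p_0=1$ or a fixed smooth density $p_0$ supported in $[1/2,1]$. For large $L$, these targets lie in $\mathcal P^+$ and $\mathcal P$, respectively.

The knots of $q$, including the ends of its box, are at least $\sigma_0h/L$ apart. Hence $U=[0,1/2]$ contains at least $c/h$ disjoint intervals of length $c_0h$, with $c_0=\sigma_0/(3L)$, on each of which $q$ is a polynomial of degree at most $\varrho$. The $L_1$ distance from $\sin^2$ to these polynomials on $[y,y+c_0]$ is a positive, continuous and periodic function of $y$. Thus $\int_U|q-p|\ge ch^s$.

For the first target, (A.6) gives $\mathrm{He}^2\ge ch^{2s}$. For the second, $\int_Up\le Ch^s$, and (A.6) gives $\mathrm{He}^2\ge ch^s$.

*A quadratic zero.* Let $\varrho\ge3$, which is automatic if $s>3$. Let $p=12(z-1/2)^2$ and $\delta=\sigma h$. Since $q\le C/\delta$, there is a constant $\delta_0$ such that $\delta>\delta_0$ implies $\int_0^1q\le1/2$, and hence $\mathrm{He}^2\ge1/2$. Otherwise, put $\alpha=1/(2\delta_0)$ and
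$$
g(y)=q(1/2+\delta y)/(12\delta^2).
$$
This is a nonnegative combination of B-splines with knot spacings in $[1/L,L]$, extended by zero outside its box. We claim that $\int_{-\alpha}^{\alpha}|g(y)-y^2|\,dy\ge c$ for all such $g$.

Suppose instead that a sequence of such functions converges to $y^2$ in $L_1[-\alpha,\alpha]$. Their boxes eventually contain $[-\alpha/2,\alpha/2]$. Boundedly many B-splines have supports meeting this interval, and each has integral at least $c$ over $[-\alpha,\alpha]$. Their coefficients are therefore bounded. Along a subsequence, their knots and coefficients converge. We obtain
$$
y^2=\sum_kc_kB_k(y)\quad\text{on }(-\alpha/2,\alpha/2),\qquad c_k\ge0,
$$
with only simple knots inside this interval.

Every $B_k$ with $c_k>0$ must vanish at $0$. It then either vanishes near $0$ or has $0$ as a simple end knot. In both cases $B_k(y)=O(|y|^\varrho)$. This gives $y^2=O(|y|^3)$, a contradiction.

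On $U=[1/2-\alpha\delta,1/2+\alpha\delta]\subset[0,1]$ we now have $\int_U|q-p|\ge c\delta^3$ and $\int_Up\le C\delta^3$. By (A.6), $\mathrm{He}^2\ge c\delta^3\ge ch^3$. ∎

### A.3. Proof of Lemma 4.3

We use a bounded test function, as in the Donsker–Varadhan formula. Put
$$
v_m=\frac{q_m-p_m}{p_m+Tq_m}\in[-1,1],\qquad F=\frac12\sum_{t,m}v_m(z^{(t)}_m).
$$
By Jensen's inequality and independence,
$$
\mathbb E\log\bar W+\mathbb EF\le\log\mathbb E(\bar We^F)\le\sum_m\Big\{\log\int p_me^{v_m/2}+(T-1)\log\int q_me^{v_m/2}\Big\}.
$$
Use $\log y\le y-1$, and $e^y\le1+y+y^2$ for $|y|\le1$. Since $\mathbb EF=\frac T2\sum_m\int q_mv_m$, we obtain
$$
G_T\ge\sum_m\Big\{\frac12\int(q_m-p_m)v_m-\frac14\int(p_m+Tq_m)v_m^2\Big\}=\frac14\sum_m\int\frac{(q_m-p_m)^2}{p_m+Tq_m}.
$$
The first claim follows from $p_m+Tq_m\le T(\sqrt{p_m}+\sqrt{q_m})^2$.

For the second claim, $\mathbb E\bar W=1$ and $\bar W\ge A^{-M}$. Since $y-1-\log y\le(y-1)^2/y$,
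$$
G_T\le A^M\operatorname{Var}\bar W=\frac{A^M}{T}\Big[\prod_m\Big\{1+\int\frac{(p_m-q_m)^2}{q_m}\Big\}-1\Big].
$$
Each integral is at most $A$, and also at most $A\int(q_m-p_m)^2/p_m$. Expanding the product completes the proof. ∎

### A.4. Proof of Theorem 4.4

The squared Hellinger error at $x$ is the squared norm of a smooth, Hilbert space valued function of $x$. We show that its size at the training inputs controls its size elsewhere.

Let $\nu=\lceil\beta\rceil-1$. Call a map $\Psi$ from $[0,1]^D$ into a Hilbert space *$V$-smooth* if, on every subcube of side $\delta$, it is uniformly within $V\delta^\beta$ of a polynomial of degree at most $\nu$ with coefficients in that space.

**Lemma A.2.** *(a) Let $r_x(u)=r_0(u)e^{\psi_u(x)}$ be a density in $u$ for each $x$, with $\|\psi_u\|_\beta\le\Gamma(u)$ and $\Gamma\ge1$. Then $x\mapsto\sqrt{r_x}\in L_2$ is $V$-smooth with $V^2=C\sup_x\int\Gamma^{2\nu+2}r_x$.*

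*(b) If all logits satisfy $\|f_\kappa\|_\beta\le\Lambda$, then $q_m(u|x)$ has this form with $\Gamma=C\Lambda^{\nu+1}$, whatever the offsets and knots.*

*In both parts, $C$ depends only on $\beta$ and $D$.*

*Proof.* (a) A derivative $\partial^j\sqrt{r_x}$ of order $\nu$ in $x$ equals $\sqrt{r_x}$ times a polynomial of degree at most $\nu$ in the derivatives of $\psi_u$. Using $|e^y-e^{y'}|\le(e^y+e^{y'})|y-y'|$, we get
$$
|\partial^j\sqrt{r_x}-\partial^j\sqrt{r_{x'}}|\le C\Gamma^{\nu+1}(\sqrt{r_x}+\sqrt{r_{x'}})|x-x'|^{\beta-\nu}.
$$
Apply Taylor's formula with integral remainder for each $u$, and then Minkowski's inequality.

(b) Take $r_0=\sum w_\kappa B_\kappa/\sum w_\kappa a_\kappa$. Where $r_0(u)>0$, the function $\psi_u$ is a difference of two functions $\log\sum_\kappa\theta_\kappa e^{f_\kappa}$ with probability vectors $\theta$. Each is bounded by $\Lambda$, and it is 1-Lipschitz in $(f_\kappa)$ for the supremum norm. This settles the case $\nu=0$.

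For $1\le j\le\nu$, a derivative of order $j$ is a polynomial in weighted averages of products of derivatives of the $f_\kappa$, with at most $j$ such factors in each term. The weights $\omega_\kappa(x)\propto\theta_\kappa e^{f_\kappa(x)}$ satisfy $\sum_\kappa|\omega_\kappa(x)-\omega_\kappa(x')|\le C\Lambda|x-x'|$. The bound follows. ∎

The next lemma adapts the decomposition into good cubes of Krieg and Sonnleitner (2024) to the unweighted empirical norm.

**Lemma A.3.** *Let the inputs be distributed as in (A4). There are events $\Omega_n$, with $\Pr(\Omega_n)\to1$, on which every $V$-smooth $\Psi$ satisfies*
$$
\int\|\Psi(x)\|^2dx\le C\Big\{\frac1n\sum_i\|\Psi(x_i)\|^2+V^2n^{-2\beta/D}\Big\}.
$$

*Proof.* Call a dyadic cube $Q$ *good* if all real polynomials $P$ of degree at most $\nu$ satisfy
$$
\frac1{2L}\int_QP^2\le\frac1n\sum_{x_i\in Q}P(x_i)^2\le2L\int_QP^2,
$$
and *bad* otherwise. These polynomials have an $L_2(Q)$-orthonormal basis bounded by $C|Q|^{-1/2}$. Bernstein's inequality for the entries of the empirical Gram matrix gives $\Pr(Q\text{ is bad})\le Ce^{-cn|Q|}$.

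Let $Y_j$ be the total volume of the bad cubes of side $2^{-j}$, and put $Y=\sum_j2^{-2j\beta}Y_j$. Then
$$
\mathbb EY\le C\sum_j2^{-2j\beta}\exp(-cn2^{-jD})\le Cn^{-2\beta/D}.
$$
By a union bound, with probability tending to one all cubes of volume at least $v_n=(\log n)^2/n$ are good. Let $Y'$ be the part of $Y$ coming from smaller cubes. Changing one input affects at most two cubes on each level, so it changes $Y'$ by at most $Cv_n^{1+2\beta/D}$. The Efron–Stein inequality gives
$$
\operatorname{Var}Y'\le Cnv_n^{2+4\beta/D}=o(n^{-4\beta/D}).
$$
Hence the event $\Omega_n$ that the unit cube is good and $Y\le C'n^{-2\beta/D}$ has probability tending to one.

On $\Omega_n$, start from the unit cube and split a cube whenever all its children are good. This process stops, because every good cube contains an input. Each final cube is good and has a bad child. Their sides $\delta_Q$ therefore satisfy $\sum_Q|Q|\delta_Q^{2\beta}\le CY$.

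On a final cube, compare $\Psi$ with its approximating polynomial, and apply goodness to each coordinate of that polynomial. The choice $P=1$ shows that $Q$ contains at most $2Ln|Q|$ inputs. Thus
$$
\int_Q\|\Psi\|^2\le\frac{8L}n\sum_{x_i\in Q}\|\Psi(x_i)\|^2+CV^2|Q|\delta_Q^{2\beta}.
$$
Summing over the final cubes proves the lemma. ∎

*Proof of Theorem 4.4.* Write $\mathbb P_n$ for the average over the inputs.

*Step 1: a competitor.* Use the offsets $w^*$, and choose $\tilde f_\kappa\in\mathcal F$ with $\mathbb P_n(\tilde f_\kappa-f^*_\kappa)^2\le\Delta^2+\rho_m$. Put $\tilde g_x=\sum_\kappa w^*_\kappa e^{\tilde f_\kappa(x)}B_\kappa$. Lemma 4.1 gives $\sum w^*_\kappa B_\kappa\le Cp_x$, and hence $\sum w^*_\kappa a_\kappa\le C$. Since the logits are bounded, Cauchy–Schwarz yields
$$
\int\frac{(\tilde g_x-g_x)^2}{p_x}\le C\sum_\kappa w^*_\kappa a_\kappa\{\tilde f_\kappa(x)-f^*_\kappa(x)\}^2 .
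$$
Also $\int\tilde g_x\ge c\int g_x\ge c/2$. By (A.5), the normalized density $\tilde q_m$ satisfies
$$
\mathbb P_n\int(\tilde q_m-p_m)^2/p_m\le C(\rho_m+\Delta^2). \tag{A.7}
$$

*Step 2: the training inputs.* For any $q$ supported on the boxes,
$$
G_T\{q,p(\cdot|x)\}=G_T\Big(\prod_mq_m,\prod_mp_m\Big)-\sum_m\log\{1-\epsilon_m(x)\}. \tag{A.8}
$$
The last term does not depend on $q$ and contributes at most $2M\epsilon$. Hence $\hat q$ minimizes the average of the first term on the right, which we abbreviate to $G_T(q)$.

In setting (I), $G_1(q)=\sum_m\mathrm{KL}(q_m\|p_m)$, so (A.7) gives
$$
\sum_m\mathbb P_n\mathrm{KL}(\hat q_m\|p_m)\le C\sum_m(\rho_m+\Delta^2). \tag{A.9}
$$
In setting (II), every $q_m$ in the class lies between $e^{-2\Lambda}$ and $e^{2\Lambda}$, and $p_m$ lies between $e^{-L}$ and $e^L$. Lemma 4.3 and (A.7) give
$$
\sum_m\mathbb P_n\mathrm{He}^2(\hat q_m,p_m)\le4T\,\mathbb P_nG_T(\hat q)\le4T\,\mathbb P_nG_T(\tilde q)\le C\sum_m(\rho_m+\Delta^2).
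$$
By (2), (A.9) holds again. In both settings, (3) follows from (A.8) with $T=1$.

For $T\ge2$ with free offsets, use $G_T(\tilde q)\le G_1(\tilde q)$ instead. The last display then holds with an extra factor $T$ on its right-hand side.

*Step 3: new inputs.* By Lemma A.2, the map $\Psi(x)=\sqrt{\hat q_m(\cdot|x)}-\sqrt{p_m(\cdot|x)}$ is $C$-smooth. On $\Omega_n$, Lemma A.3 gives
$$
\int\mathrm{He}^2(\hat q_m,p_m)\,dP_X\le C\,\mathbb P_n\mathrm{He}^2(\hat q_m,p_m)+Cn^{-2\beta/D}. \tag{A.10}
$$
The quantity $\mathrm{He}^2$ is subadditive over products, and each posterior factor is within $2\epsilon$ of its truncation in $\mathrm{He}^2$. This proves the Hellinger statements.

It remains to return to KL in settings (I) and (II). The zero sets of $\hat q_m(\cdot|x)$ and $p_x$ do not depend on $x$, so (A.9) implies $\hat q_m(\cdot|x)\ll p_x$ for every $x$. Let $r_x$ be their ratio, and put $C_2=e^{4\Lambda+2L}$. For all $x,x'$ we have $r_x\le C_2r_{x'}$ and $p_x\le C_2p_{x'}$.

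Where $r_x\le2C_2$, (2) gives $\varphi(r_x)\le C(\sqrt{r_x}-1)^2$. Elsewhere $r_{x'}\ge2$, so $\varphi(r_x)\le\varphi(C_2r_{x'})\le C\varphi(r_{x'})$. Therefore
$$
\mathrm{KL}\{\hat q_m(\cdot|x)\|p_x\}\le C\,\mathrm{He}^2\{\hat q_m(\cdot|x),p_x\}+C\,\mathrm{KL}\{\hat q_m(\cdot|x')\|p_{x'}\}.
$$
Average over $x'=x_i$ and integrate over $x$. Then (A.8)–(A.10) give (4). Finally, the Hölder ball of radius $\Lambda\ge\Lambda_0$ contains every $f^*_\kappa$, so $\Delta=0$ for that class. ∎

### A.5. Proof of Theorem 4.5

Partition $[0,1]^D$ into cubes $Q$ with side $\delta=1/\lceil(2n)^{1/D}\rceil$ and lower corners $x_Q$. Fix a nonzero smooth function $\psi$ with compact support in $(0,1)^D$ and integral zero. For signs $\omega_Q\in\{-1,1\}$, define a joint density on $[0,1]^D\times[0,1]^d$ by
$$
p_\omega(x,z)=1+c_0\delta^\beta\cos(2\pi z_1)\sum_Q\omega_Q\,\psi\{(x-x_Q)/\delta\}.
$$
Both marginals are uniform. For small $c_0$, the function $\ell=\log p_\omega$ satisfies (A2) and (A4).

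Given the inputs, at least half of the cubes have no input in their interior. Let $\omega'$ be obtained from $\omega$ by flipping the signs on these cubes. The method receives the same information under $\omega$ and $\omega'$, whereas
$$
\int\mathrm{He}^2\{p_\omega(\cdot|x),p_{\omega'}(\cdot|x)\}\,dx\ge c\delta^{2\beta}.
$$
By the triangle inequality, $R\ge c\delta^{2\beta}/4$ for at least one member of each such pair. For uniformly random signs, this event thus has probability at least $1/2$. The same is then true for some fixed $\omega$. ∎

### A.6. Proof of Proposition 4.6

The gap $G_T(q,p)$ is the KL divergence of $q^{\otimes T}$ from the density $T^{-1}\sum_tp(z^{(t)})\prod_{t'\ne t}q(z^{(t')})$. It is therefore lower semicontinuous on the simplex of weights, and a minimizer exists.

If $q(z_0)>0$, then $\int q(z)|z-z_0|^{-1}dz=\infty$, so $\mathrm{KL}(q\|p)=\infty$. It remains to show that no $q$ with $q(z_0)=0$ is optimal. Such a $q$ vanishes on the knot interval $I$ containing $z_0$. Thus $p$ is bounded below on the support of $q$, and $G_T(q,p)$ is finite.

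Let $b$ be a normalized B-spline that is positive inside $I$, and put $q_\delta=(1-\delta)q+\delta b$. Compute $\mathbb E\log\bar W$ under $q_\delta$ by conditioning on the number of draws that come from $b$.

- With no such draw, $q_\delta\le q(1+\delta b/q)$ shows that the conditional mean is at least $-G_T(q,p)-T\,\mathbb E_q\log(1+\delta b/q)\ge-G_T(q,p)-T\delta$.
- Exactly one such draw has probability $T\delta(1-\delta)^{T-1}$. The draws from $q$ keep $\log\bar W$ bounded below. Moreover, $\log\bar W\to\infty$ almost surely as $\delta\to0$ when the draw from $b$ lies in $I$. By Fatou's lemma, the conditional mean tends to $+\infty$.
- At least two such draws have probability $O(\delta^2)$. If $y,y'$ are two of them, then $\log\bar W\ge-C-|y-z_0|^{-1/2}|y'-z_0|^{-1/2}$, which is integrable.

Hence $\{G_T(q,p)-G_T(q_\delta,p)\}/\delta\to+\infty$, and $q$ is not optimal. ∎

### A.7. Proof of Theorem 4.7

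Here $p_m$ denotes the untruncated posterior of group $m$. Since $N\ge2$, constant factors can be absorbed into powers of $N$.

*Step 1: the training inputs.* We show that
$$
\sum_m\mathbb P_n\mathrm{He}^2(\hat q_m,p_m)\le N^C\sum_mh^{2s_m}. \tag{A.11}
$$
This is trivial if $H<N^{C_3}$ for a fixed $C_3$, because $\mathrm{He}^2\le2$. Assume $H\ge N^{C_3}$, with $C_3$ large.

Take $r=(c_0N)^a$, with $c_0$ so large that each $p_m$ has mass at most $h^{2s_m}/(2T)$ outside $[-r,r]^{d_m}$. For one group, put $\psi_x(u)=\ell_m(x,2ru-r\mathbf 1)$ on the unit cube. Its Hölder norms in $u$ and in $x$ are at most $N^{C_0}$, where $C_0$ does not depend on $A$ or $C_3$.

For large $C_3$, the oscillation of $\psi_x$ on boxes of diameter $Ch$ is below any prescribed constant. Since $\lambda_\kappa1=1$, this and (A.1) give
$$
\lambda_\kappa\big(e^{\psi_x-\psi_x(\xi_\kappa)}\big)\in[1/2,2],\qquad\big|\Pi e^{\psi_x}/e^{\psi_x}-1\big|\le N^Ch^{s_m}\le1/4 .
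$$
Define
$$
f_\kappa(x)=\log\lambda_\kappa e^{\psi_x}=\psi_x(\xi_\kappa)+\log\lambda_\kappa\big(e^{\psi_x-\psi_x(\xi_\kappa)}\big).
$$
The exponent in the last term is bounded at the nodes of $\lambda_\kappa$. The chain rule therefore gives $\|f_\kappa\|_\beta\le N^C$, with $C$ independent of $A$. For large $A$, these logits, with all locations $-r$ and all scales $2r$, define an admissible competitor $\tilde q$.

By (A.8) and the upper bound in Lemma 4.3, $G_T\{\tilde q,p(\cdot|x)\}\le N^CT^{-1}\sum_mh^{2s_m}$ for all $x$. Optimality of $\hat q$ and the lower bound in Lemma 4.3 give (A.11).

*Step 2: new inputs.* Hellinger distance is unchanged by the substitution $z_m=\hat\mu_m(x)+\hat\sigma_m(x)u$. In the coordinates $u\in\mathbb R^{d_m}$, the log posterior is
$$
\sum_{j\in\mathcal G_m}\log\hat\sigma_j(x)+\ell_m\{x,\hat\mu_m(x)+\hat\sigma_m(x)u\}.
$$
Since $\beta\ge1$, (A5) and the chain rule bound its $\beta$-norm in $x$ by $\{N(1+|u|)\}^C$. Also $\|u\|_\infty\le\Lambda(\|z_m\|_\infty+\Lambda)$, so each fixed posterior moment of $u$ is at most a power of $N$.

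By the two parts of Lemma A.2, the difference of the root densities in these coordinates is $N^C$-smooth in $L_2(\mathbb R^{d_m})$. On $\Omega_n$, Lemma A.3 and (A.11) give
$$
\sum_m\int\mathrm{He}^2(\hat q_m,p_m)\,dP_X\le N^C\sum_m\big(h^{2s_m}+n^{-2\beta/D}\big).
$$

*Step 3: KL divergence.* In the original coordinates, the fitted density of $z_m$ is supported in $[-2\Lambda,2\Lambda]^{d_m}$ and is at most $e^{2\Lambda}\Lambda^{d_m}$. On that cube, $\ell_m\ge-L(2\Lambda)^a$. The log ratio of the fitted density to the posterior is therefore at most $N^C$. By (2), $\mathrm{KL}(\hat q_m\|p_m)\le N^C\,\mathrm{He}^2(\hat q_m,p_m)$ for every $x$. Summing over the groups proves both bounds. ∎
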